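\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mom}[1]{[\![#1]\!]}

\title{Optimal Rates for Cyclic, Reshuffled and Federated Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares learning in a Hilbert space with gradient methods that use every sample point exactly once in each pass. Examples are the cyclic incremental method, random reshuffling and federated averaging. We prove that, with early stopping, every schedule chosen independently of the sample attains the minimax rate, with no logarithmic factor. This holds for the last iterate with a universal step-size, and for the tail average with step-sizes up to a constant. It includes hard problems, on which the number of passes grows polynomially with the sample size. The results close the gap left by Rosasco and Villa (2015) for the incremental method and answer a question of Pillaud-Vivien, Rudi and Bach (2018). For federated averaging, they give optimal rates for any number of workers.
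\end{abstract}

\section{Introduction}

Implementations of the stochastic gradient method (SGM) usually sweep through the data several times, in a fixed or a reshuffled order. When the data are spread over several machines, each machine sweeps through its own share and the results are averaged after every pass \citep{mcmahan}. The theory of minimax rates in non-parametric regression has been developed for two other schemes: a single pass \citep{ying,dieuleveut}, and multiple passes with indices drawn independently with replacement \citep{lin,pillaud,mucke}.

The multi-pass results rest on an idea of \citet{lin}. Under sampling with replacement, the mean of SGM given the sample is batch gradient descent. The difference between the two is a filtered sum of martingale differences, and batch gradient descent can in turn be compared with gradient descent on the expected risk. Without replacement, the identity for the mean fails. The cyclic method has no randomness left once the sample is given, and from the second pass on, the iterate depends on the very point that it is about to process.

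Whether the optimal rates survive has remained open. Let $m$ be the sample size, and let $\zeta$ and $\gamma$ be the usual regularity and capacity exponents, so that the minimax rate is $m^{-2\zeta/(2\zeta+\gamma)}$. For the cyclic method with step-size of order $1/m$, the best excess risk bound we know is $m^{-\zeta/(\zeta+1)}$, due to \citet{rosasco}. It is polynomially slower for every $\zeta$ and $\gamma$. For hard problems, where $2\zeta+\gamma<1$, \citet{pillaud} proved optimal rates for many passes with replacement and a constant step-size. They saw similar behavior in experiments with cycling and reshuffling, and left the analysis of these schemes open.

In this paper we prove the minimax rate in both settings, with step-sizes and numbers of passes of the same order as under sampling with replacement. The order of the points may change from pass to pass in any way, provided that it is independent of the sample. The same theorem covers federated averaging with $s$ workers, for which $\lceil s\,m^{1/(2\zeta+\gamma)-1}\rceil$ rounds of communication suffice, whatever the value of $s$.

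We use the idea of \citet{lin} with a different intermediate sequence. If each pass is restarted at the population gradient descent iterate, then its mean is again a gradient descent sequence, and their martingale argument applies inside the pass. Across passes, we regard a whole pass as one step of a batch method and follow their comparison of the batch and population iterations. The role of the empirical covariance is then played by the identity minus a non-symmetric product of up to $m$ random operators. Our main technical contribution is a relative concentration bound for this product that remains valid for constant step-sizes.

Section \ref{sec:learning} describes the setting, and Section \ref{sec:main} states and discusses the results. Section \ref{sec:prelim} collects tools, and Sections \ref{sec:bias} to \ref{sec:total} contain the proofs.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $w\otimes v$ for the operator $h\mapsto\la v,h\ra w$. The order on self-adjoint operators is $\preceq$. The relation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the constants $\kappa,M,R,\zeta,\gamma,c_\gamma,\alpha,c_\alpha,\epsilon$ below, and on the moment order $q$ where one appears.

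\section{Learning without Replacement}\label{sec:learning}

\subsection{Learning Problems}

Let $H$ be a separable real Hilbert space and $X\subseteq H$, with $\|x\|\le\kappa$ on $X$ for some $\kappa\ge1$. We observe $m$ independent pairs $(x_l,y_l)$ with an unknown law $\rho$ on $X\times\R$, and we wish to minimize
\[
\cE(\omega)=\int(\la\omega,x\ra-y)^2\,d\rho(x,y),\qquad\omega\in H.
\]
Kernel regression corresponds to taking for $x$ the feature vector of the input.

Let $\rho_X$ be the law of $x$ and $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$. Define $\cS:H\to L^2(\rho_X)$ by $\cS\omega=\la\omega,\cdot\ra$, and put $\cT=\cS^*\cS=\E[x\otimes x]$ and $\cL=\cS\cS^*$. Let $f_H$ be the orthogonal projection of $\E[y|x]$ onto the closure of the range of $\cS$. Then
\[
\cS^*f_H=\E[yx],\qquad \|\cS\omega\|_\rho=\|\cT^{1/2}\omega\|,\qquad
\cE(\omega)-\inf_H\cE=\|\cS\omega-f_H\|_\rho^2 .
\]

\subsection{Gradient Methods without Replacement}

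Let $m=bsn$, where $b$ is the mini-batch size, $s$ the number of workers, and $n$ the number of steps that a worker takes in one pass. Let $p$ be the number of passes and $\tau=np$. A \emph{schedule} specifies, for each $k=0,\dots,p-1$, a partition of $[m]$ into sets $I_{k,j,i}$ of size $b$, with $j\in[s]$ and $i\in[n]$.

\begin{alg}\label{alg}
Fix a step-size $\eta>0$ and set $\omega_0=0$. In pass $k$, each worker $j$ starts from $\omega_{k,j,0}=\omega_k$ and computes
\begin{equation}\label{eq:alg}
\omega_{k,j,i}=\omega_{k,j,i-1}-\frac{\eta}{b}\sum_{l\in I_{k,j,i}}\big(\la\omega_{k,j,i-1},x_l\ra-y_l\big)x_l,\qquad i\in[n].
\end{equation}
The pass ends with $\omega_{k+1}=\frac1s\sum_j\omega_{k,j,n}$. The \emph{last iterate} is $\omega_p$. The \emph{tail average} $\bar\omega$ is the mean of all $\omega_{k,j,i}$ with $0\le i<n$ and $kn+i\ge\tau/2$.
\end{alg}

For $b=s=1$ this is the cyclic incremental method if all passes use the same order, and random reshuffling if the orders are independent and uniform. For $s>1$, with each worker keeping its own points, it is federated averaging with one local pass per round. For $n=1$ it is batch gradient descent.

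Throughout, the schedule is independent of the sample. By conditioning on it, we treat it as deterministic.

\section{Main Results with Discussions}\label{sec:main}

\subsection{Assumptions}

\begin{as}\label{as:noise}
Almost surely, $\E[y^2|x]\le M^2$ and $|f_H(x)|\le M$.
\end{as}

\begin{as}\label{as:source}
For some $\zeta>0$, we have $f_H=\cL^\zeta f_0$ with $\|f_0\|_\rho\le R$.
\end{as}

Boundedness of $f_H$ is automatic if $f_H=\E[y|x]$, and also in the attainable case $\zeta\ge1/2$.

\begin{as}\label{as:capacity}
For some $\gamma\in(0,1]$ and all $u>0$, $\cN(u):=\tr(\cT(\cT+u)^{-1})\le c_\gamma u^{-\gamma}$.
\end{as}

\begin{as}\label{as:embedding}
For some $\alpha\in[\gamma,1]$, all $u>0$ and all $x\in X$, $\|(\cT+u)^{-1/2}x\|^2\le c_\alpha u^{-\alpha}$.
\end{as}

Assumption \ref{as:embedding} always holds with $\alpha=1$ and $c_\alpha=\kappa^2$. For $\alpha<1$ it follows from the embedding condition of \citet{pillaud} and \citet{fischer}. We need $\alpha<1$ only to obtain optimal rates when $2\zeta+\gamma\le1$.

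\subsection{Optimal Rates: Simplified Versions}

In the next three corollaries, Assumptions \ref{as:noise}--\ref{as:embedding} hold, $2\zeta+\gamma>\alpha$, and $m$ is large enough. We call an estimator $\hat\omega$ \emph{optimal} if
\begin{equation}\label{eq:opt}
\E\,\cE(\hat\omega)-\inf_H\cE\lesssim m^{-\frac{2\zeta}{2\zeta+\gamma}} .
\end{equation}

\begin{cor}[Universal Step-size]\label{cor:inc}
Let $s=1$, $\eta=b/(2\kappa^2m)$ and $p=\lceil m^{1/(2\zeta+\gamma)}\rceil$. Then the last iterate is optimal for every schedule.
\end{cor}

\begin{cor}[Hard Problems]\label{cor:hard}
Let $2\zeta+\gamma\le1$, $b=s=1$, $\eta=1/(2\kappa^2)$ and $p=\lceil m^{1/(2\zeta+\gamma)-1}\rceil$. Then the tail average is optimal for every schedule.
\end{cor}

\begin{cor}[Federated Averaging]\label{cor:fed}
Let $b=1$ and let $s$ be any divisor of $m$. Take $p=\lceil s\,m^{1/(2\zeta+\gamma)-1}\rceil$ and $\eta=m^{1/(2\zeta+\gamma)}/(2\kappa^2np)$. Then the tail average is optimal for every schedule.
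\end{cor}

\subsection{Main Results: General Parameter Choices}

The four parameters $\eta,b,s,p$ enter the error bound only through
\[
\lambda=\frac1{\eta np}=\frac{bs}{\eta mp}.
\]

\begin{thm}\label{thm:avg}
Under Assumptions \ref{as:noise}--\ref{as:embedding}, let $\epsilon\in(0,1)$ and suppose that
\begin{equation}\label{eq:cond}
\eta\kappa^2\le\tfrac12,\qquad \lambda\le1,\qquad \lambda^{-\alpha}\le m^{1-\epsilon},\qquad p\le m^{1/\epsilon}.
\end{equation}
Then, for every schedule,
\begin{equation}\label{eq:main}
\E\,\cE(\bar\omega)-\inf_H\cE\ \lesssim\ \Psi:=\lambda^{2\zeta}+\frac{\lambda^{-\gamma}}{m}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:last}
Under the assumptions of Theorem \ref{thm:avg}, suppose also that $\eta n\le1$. Then \eqref{eq:main} holds with the last iterate $\omega_p$ in place of $\bar\omega$.
\end{thm}

In each corollary, $\lambda$ is of order $m^{-1/(2\zeta+\gamma)}$ and $p$ is at most polynomial in $m$. Since $2\zeta+\gamma>\alpha$, condition \eqref{eq:cond} holds for a small fixed $\epsilon$ and all large $m$. The corollaries follow.

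\begin{rem}[Sharpness]
The rate \eqref{eq:opt} is minimax, by a standard construction. Put $u=m^{-1/(2\zeta+\gamma)}$ and $d=\lfloor u^{-\gamma}\rfloor$. Let $x$ be uniform on $d$ orthogonal vectors of length $\sqrt{du}$, and let $y\in\{-1,1\}$ have conditional mean $\pm u^\zeta/2$ at each of them. All four assumptions hold with constants equal to one. Changing one sign changes the law of the sample by $O(mu^{2\zeta}/d)=O(1)$ in Kullback--Leibler divergence. Assouad's lemma \citep[Theorem 2.12]{tsybakov} then gives a lower bound of order $u^{2\zeta}$.

The numbers of passes are also of the right order for Algorithm \ref{alg} with these step-sizes. For $H=\R$, $x=\sqrt\lambda$ and $y=\lambda^\zeta$, both outputs have excess risk at least $(1-1/\tau)^{2\tau}\lambda^{2\zeta}\ge\lambda^{2\zeta}/16$.
\end{rem}

\begin{rem}[Data-dependent Schedules]
Independence of the schedule cannot be dropped from Theorem \ref{thm:last}. Let $x=1$, let $y$ be a fair sign, and take $b=s=1$ and $\eta=1/(2m)$. If each pass visits the negative labels first, it maps $\omega$ to $(1-\eta)^m\omega+c_m$, where $c_m\to(1-e^{-1/4})^2$ almost surely. The last iterate then stays away from the minimizer $0$, for every choice of $p$.
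\end{rem}

\begin{rem}[Uniform Averaging]
The variance estimates below use only that no time receives a weight larger than $3/\tau$. Hence Theorem \ref{thm:avg} also holds for the average over all times when $\zeta\le1$, since its squared bias is at most $R^2\sup_\sigma\sigma^{2\zeta}\min(1,\lambda/\sigma)^2\le R^2\lambda^{2\zeta}$.
\end{rem}

\subsection{Discussions}

The closest work is \citet{rosasco}. For their algorithm, Corollary \ref{cor:inc} improves the exponent of the excess risk from $2\zeta/(2\zeta+2)$ to $2\zeta/(2\zeta+\gamma)$. In the basic case $\zeta=1/2$, $\gamma=1$, the rate goes from $m^{-1/3}$ to $m^{-1/2}$. \citet{lin} obtained the latter exponent by exploiting the random choice of the indices; we find that this randomness is not needed. Corollary \ref{cor:hard} is the counterpart without replacement of the optimal rate of \citet{pillaud}, in the same range $\alpha<2\zeta+\gamma$.

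Shuffling has been studied extensively as a way to minimize the empirical risk \citep[e.g.,][]{gurbuz,mishchenko}. For generalization, \citet{nikolakakis} proved stability bounds for all data-independent schedules, which do not exploit regularity or capacity. For linear regression, \citet{lok} described the mean iterate of reshuffled mini-batch descent, and \citet{yan} analyzed multiple epochs for strongly convex and for Zipf-distributed designs. To our knowledge, none of these results yields \eqref{eq:opt} under Assumptions \ref{as:noise}--\ref{as:embedding}.

In distributed learning, a single averaging step is optimal if there are not too many workers \citep{zhang}. For SGM, \citet{cevher} allow $s$ up to roughly $m^{1-1/(2\zeta+\gamma)}$. Corollary \ref{cor:fed} recovers this range with one round and extends it to all $s$, with a number of rounds linear in $s$. \citet{woodworth} analyzed local SGM on quadratics with fresh samples in every round. When the data are reused, the fixed points of federated averaging need not minimize the empirical risk \citep{pathak}. \citet{su} obtained non-parametric bounds in spite of this, also for heterogeneous workers, but these deteriorate as the product of the step-size and the number of local steps grows. In Theorem \ref{thm:avg} this product can be polynomial in $m$.

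Our theorems do not cover heterogeneous workers, several local passes per round, or the last iterate with $\eta n>1$. We do not claim that the number of rounds is optimal among all distributed algorithms. When $2\zeta+\gamma\le\alpha$ we obtain the rate $m^{-2\zeta(1-\epsilon)/\alpha}$, which for $\alpha=1$ is that of \citet{lin}, and we do not claim that it is optimal. Finally, our stopping times depend on $\zeta$ and $\gamma$; see \citet{jahn} for data-driven stopping of SGM.

\subsection{Proof Sketch (Error Decomposition)}

As in \citet{lin}, the \emph{population iteration} is
\[
\mu_0=0,\qquad\mu_{t+1}=\mu_t-\eta(\cT\mu_t-\cS^*f_H).
\]
We define the \emph{restarted iteration} $\nu_{k,j,i}$ by the recursion \eqref{eq:alg}, started in each pass from the deterministic point $\nu_{k,j,0}=\mu_{kn}$. Let $\bar\mu$ and $\bar\nu$ be the corresponding tail averages. Put
\[
\cT_{k,j,i}=\frac1b\sum_{l\in I_{k,j,i}}x_l\otimes x_l,\qquad
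P_{k,j,i}=(I-\eta\cT_{k,j,i})\cdots(I-\eta\cT_{k,j,1}),\qquad P_{k,j,0}=I,
\]
and
\[
P_k=\frac1s\sum_jP_{k,j,n},\qquad
N_k=\frac1s\sum_j\nu_{k,j,n}-\mu_{(k+1)n},\qquad
e_k=\omega_k-\mu_{kn}.
\]

\begin{pro}\label{pro:dec}
We have $\E\nu_{k,j,i}=\mu_{kn+i}$, $e_0=0$, and
\begin{equation}\label{eq:rec}
\omega_{k,j,i}-\nu_{k,j,i}=P_{k,j,i}e_k,\qquad e_{k+1}=P_ke_k+N_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:dec}
\cE(\bar\omega)-\inf_H\cE\le3\|\cS\bar\mu-f_H\|_\rho^2+3\|\cS(\bar\nu-\bar\mu)\|_\rho^2+3\|\cS(\bar\omega-\bar\nu)\|_\rho^2 .
\end{equation}
\end{pro}

\begin{proof}
No index is repeated within a pass, so $\nu_{k,j,i-1}$ is independent of the points indexed by $I_{k,j,i}$. Taking expectations in its recursion gives the population iteration. The map from the starting point to the $i$th iterate of worker $j$ is affine with linear part $P_{k,j,i}$. This gives the first identity in \eqref{eq:rec}, and averaging over $j$ at $i=n$ gives the second. The triangle inequality gives \eqref{eq:dec}.
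\end{proof}

We call the three terms in \eqref{eq:dec} the \emph{bias}, the \emph{sample variance} and the \emph{reuse error}. The last one is the difficult term, because $P_k$ and $e_k$ are built from the same points. We will bound $P_k-\E P_k$ in a weighted operator norm, so that this dependence does not matter.

\section{Preliminary Analysis}\label{sec:prelim}

From now on, the assumptions of Theorem \ref{thm:avg} are in force. They imply $\eta\le1/2$ and $\tau\ge2$.

\subsection{Notation}

For $h\in[p]$, let
\[
Q=I-\eta\cT,\qquad G=I-Q^n,\qquad W_h=(G+h^{-1}I)^{1/2},\qquad\lambda_h=\frac1{\eta nh}.
\]
Thus $\lambda_p=\lambda$. We also put
\[
W=W_p,\qquad a=\frac{\eta}{bs}=\frac1{\lambda_1m},\qquad
\cN_\infty(u)=\min\{\kappa^2/u,\ c_\alpha u^{-\alpha}\},\qquad |A|_X=\sup_{x\in X}\|Ax\| .
\]
Let $c_{k,i}=p/\lfloor\tau/2\rfloor$ if $kn+i\ge\tau/2$, and $c_{k,i}=0$ otherwise. Then
\begin{equation}\label{eq:weights}
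\bar\omega=\frac1p\sum_{k=0}^{p-1}\frac1s\sum_{j=1}^s\sum_{i=0}^{n-1}c_{k,i}\,\omega_{k,j,i},\qquad0\le c_{k,i}\le\frac3n .
\end{equation}

\subsection{Concentration Inequalities}

We use three known results. Here $\E_{l-1}$ is the conditional expectation with respect to a filtration, and $q\ge1$. Martingale differences $Z_l$ in a Hilbert space satisfy \citep{burkholder}
\begin{equation}\label{eq:burk}
\E\Big\|\sum_lZ_l\Big\|^{2q}\le(2q-1)^{2q}\,\E\Big(\sum_l\|Z_l\|^2\Big)^q .
\end{equation}
Non-negative random variables $Z_l$ satisfy \citep{garsia}
\begin{equation}\label{eq:doob}
\Big\|\sum_l\E_{l-1}Z_l\Big\|_{L^q}\le q\Big\|\sum_lZ_l\Big\|_{L^q}.
\end{equation}
For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $Z$, Lieb's concavity theorem gives \citep{tropp}
\begin{equation}\label{eq:lieb}
\E\tr\exp(A+Z)\le\tr\exp(A+\log\E e^Z).
\end{equation}
The next lemma follows the argument of \citet{tropp}, with the device of \citet{minsker} for removing the dimension.

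\begin{lem}\label{lem:conc}
Let $z_1,\dots,z_N$ be an adapted sequence in a separable Hilbert space, and put $V=\sum_l\E_{l-1}[z_l\otimes z_l]$. Suppose that $\E\|z_l\|^{2q}\le K\delta^{8q}$ for all $l$, where $0<\delta\le1/2$. Then, with probability at least $1-4Ne^{-1/\delta^2}-2NK\delta^{4q}$,
\[
\Big\|\sum_lz_l\otimes z_l-V\Big\|\le\delta(\|V\|+2).
\]
\end{lem}

\begin{proof}
Let $A_l=\delta^{-4}\,z_l\otimes z_l\,\mathbf 1\{\|z_l\|^2\le\delta^4\}$ and $V_l=\E_{l-1}A_l$. Fix a sign and put $Y_l=\pm(A_l-V_l)$. Since $0\preceq A_l\preceq I$, we have $\|Y_l\|\le1$ and $\E_{l-1}Y_l^2\preceq V_l$.

Suppose first that the space has finite dimension $d$. The inequalities $e^t\le1+t+t^2$ for $|t|\le1$ and $\log t\le t-1$ give $\log\E_{l-1}e^{\delta Y_l}\preceq\delta^2V_l$. By \eqref{eq:lieb}, monotonicity of $\tr\exp$ and induction, $Z=\sum_l(\delta Y_l-\delta^2V_l)$ satisfies $\E\tr e^Z\le d$. For the non-negative function $\phi(t)=e^t-1-t$, it follows that
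\[
\E\tr\phi(Z)\le-\E\tr Z=\delta^2\sum_l\E\tr V_l\le N .
\]
As $\phi(t)\ge e^t/2$ for $t\ge2$, the largest eigenvalue of $Z$ exceeds $\delta^{-2}$ with probability at most $2Ne^{-1/\delta^2}$. Using both signs, outside an event of probability $4Ne^{-1/\delta^2}$,
\[
\Big\|\sum_l(A_l-V_l)\Big\|\le\delta\Big\|\sum_lV_l\Big\|+\delta^{-3}.
\]
In infinite dimension, apply this argument to the compressions of the $A_l$ to the first $d$ basis vectors. All operators involved are compact, so their compressions converge in norm, and Fatou's lemma gives the same statement.

After multiplication by $\delta^4$, the right-hand side is at most $\delta\|V\|+\delta$. The norm of the part removed by truncation has expectation at most
\[
2\sum_l\E\big[\|z_l\|^2\mathbf 1\{\|z_l\|^2>\delta^4\}\big]\le2NK\delta^{4q+4}.
\]
It therefore exceeds $\delta$ with probability at most $2NK\delta^{4q}$.
\end{proof}

\subsection{Basic Estimates}

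\begin{lem}\label{lem:basic}
For $h\in[p]$ and $i\ge0$,
\begin{gather}
\cT(\cT+\lambda_1)^{-1}\preceq G=\eta\cT\sum_{l=0}^{n-1}Q^l\preceq I,\qquad \tr(GW_h^{-2})\le\cN(\lambda_h),\label{eq:b1}\\
|W_h^{-1}Q^i|_X^2\le|Q^i|_X^2+\lambda_1\cN_\infty(\lambda_h),\qquad
\|W_h^2Q^{n(h-1)}\|\le2/h.\label{eq:b2}
\end{gather}
\end{lem}

\begin{proof}
Let $\sigma$ be an eigenvalue of $\cT$ and $g=1-(1-\eta\sigma)^n$. Then $\sigma/(\sigma+\lambda_1)\le g\le\min(1,\sigma/\lambda_1)$. Since $1/h=\lambda_h/\lambda_1$, we get
\[
\frac{g}{g+1/h}\le\frac{\sigma}{\sigma+\lambda_h},\qquad
\frac1{g+1/h}\le\frac{\sigma+\lambda_1}{\sigma+\lambda_h}\le1+\frac{\lambda_1}{\sigma+\lambda_h}.
\]
Together with Assumption \ref{as:embedding} and $g(1-g)^{h-1}\le1/h$, these give all the claims.
\end{proof}

\section{Estimating Bias and Sample Variance}\label{sec:bias}

\subsection{Bias}

Let $r_t=\cS\mu_t-f_H$ and $B_k=\frac1n\sum_{i=0}^{n-1}\|r_{kn+i}\|_\rho^2$.

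\begin{pro}\label{pro:bias}
For $t\ge\tau/2$ we have $\|r_t\|_\rho^2\lesssim\lambda^{2\zeta}$. The sequence $B_k$ is non-increasing, and
\begin{equation}\label{eq:biasavg}
\Big(a\kappa^2+\frac{\cN_\infty(\lambda)}m\Big)\frac1p\sum_{k=0}^{p-1}B_k\lesssim\Psi .
\end{equation}
\end{pro}

\begin{proof}
We have $r_t=-(I-\eta\cL)^t\cL^\zeta f_0$. This gives the monotonicity and the bound $\|r_t\|_\rho\le R\sup_\sigma\sigma^\zeta e^{-\eta t\sigma}\lesssim(\eta t)^{-\zeta}$. It also gives
\[
\frac1p\sum_kB_k\le R^2\sup_{0<\sigma\le\kappa^2}\sigma^{2\zeta}\min(1,\lambda/\sigma)\lesssim\lambda^{\min(2\zeta,1)} .
\]
The first factor in \eqref{eq:biasavg} is at most $1+c_\alpha$ by \eqref{eq:cond}, which settles the case $2\zeta\le1$. It is also at most $2\kappa^2/(\lambda m)$, which settles the case $2\zeta>1$ because $1/m\le\Psi$.
\end{proof}

\subsection{Sample Variance}

The next lemma plays the role of the cumulative error lemma of \citet{lin}. As in their non-attainable case, the residual $r_t$ enters only through its $L^2$ norm. Dominating part of the covariance by a multiple of the identity is an argument from one-pass analyses \citep{bach,dieuleveut}.

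\begin{lem}\label{lem:cum}
Fix $k$. There are random vectors $\xi_{j,l}$ such that
\begin{equation}\label{eq:rep}
\nu_{k,j,i}-\mu_{kn+i}=\eta\sum_{l=1}^iQ^{i-l}\xi_{j,l},
\end{equation}
and such that, for all bounded real functions $A_1,\dots,A_n$ of $\cT$,
\begin{equation}\label{eq:cum}
\E\Big\|\frac1s\sum_{j}\sum_{l}A_l\xi_{j,l}\Big\|^2\le\frac1{bs}\Big(16M^2\sum_l\tr(A_l^2\cT)+4nB_k\max_l|A_l|_X^2\Big).
\end{equation}
\end{lem}

\begin{proof}
Write $\nu=\nu_{k,j,l-1}$ and let
\[
\xi_{j,l}=\cT\nu-\cS^*f_H-\frac1b\sum_{l'\in I_{k,j,l}}(\la\nu,x_{l'}\ra-y_{l'})x_{l'} .
\]
Subtracting the recursions gives \eqref{eq:rep}. The $\xi_{j,l}$ are martingale differences in $l$, and they are independent and identically distributed across workers. Let $C_l$ be the covariance operator of $\nu_{k,j,l}$, and let $(x,y)\sim\rho$ be independent of the sample. Then $C_0=0$ and
\[
C_l=QC_{l-1}Q+\eta^2\E[\xi_{j,l}\otimes\xi_{j,l}],\qquad
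\E[\xi_{j,l}\otimes\xi_{j,l}]\preceq\frac1b\E\big[(\la\nu,x\ra-y)^2x\otimes x\big].
\]
With $t=kn+l-1$, Proposition \ref{pro:dec} and Assumption \ref{as:noise} give
\[
\E[(\la\nu,x\ra-y)^2|x]\le8M^2+2r_t(x)^2+\la x,C_{l-1}x\ra .
\]
Define positive trace class operators by $D_0=0$ and
\[
D_l=QD_{l-1}Q+\frac{\eta^2}b\E[\psi_l(x)\,x\otimes x],\qquad\psi_l(x)=2r_t(x)^2+\la x,D_{l-1}x\ra .
\]
Let $c=8M^2/\kappa^2$. If $C_{l-1}\preceq cI+D_{l-1}$, then
\begin{equation}\label{eq:cov}
\E[\xi_{j,l}\otimes\xi_{j,l}]\preceq\frac1b\big(16M^2\cT+\E[\psi_l(x)\,x\otimes x]\big).
\end{equation}
Since $Q^2\preceq I-\eta\cT$ and $16M^2\eta^2\le c\eta$, this implies $C_l\preceq cI+D_l$. By induction, \eqref{eq:cov} holds for all $l$.

Taking traces in the definition of $D_l$ and using $\eta\kappa^2\le1/2$,
\[
\tr D_l\le\tr D_{l-1}-\frac\eta2\tr(\cT D_{l-1})+\eta\|r_t\|_\rho^2 .
\]
Hence $\sum_l\tr(\cT D_{l-1})\le2nB_k$, and so $\sum_l\E\psi_l(x)\le4nB_k$. Orthogonality of the summands and \eqref{eq:cov} now give \eqref{eq:cum}.
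\end{proof}

\begin{pro}\label{pro:var}
For all $k$ and all $h\in[p]$,
\begin{equation}\label{eq:Nk}
\lambda_1\E\|W_h^{-1}N_k\|^2\lesssim\frac{\cN(\lambda_h)}m+B_k\Big(a\kappa^2+\frac{\cN_\infty(\lambda_h)}m\Big).
\end{equation}
Moreover, $\E\|\cS(\bar\nu-\bar\mu)\|_\rho^2\lesssim\Psi$.
\end{pro}

\begin{proof}
For \eqref{eq:Nk}, take $A_l=\eta W_h^{-1}Q^{n-l}$ in Lemma \ref{lem:cum}. By Lemma \ref{lem:basic},
\[
\sum_l\tr(A_l^2\cT)\le\eta\cN(\lambda_h),\qquad|A_l|_X^2\le\eta^2\big(\kappa^2+\lambda_1\cN_\infty(\lambda_h)\big).
\]
The bound follows from $a\lambda_1=1/m$ and $\eta n\lambda_1=1$.

Next, by \eqref{eq:weights} and \eqref{eq:rep}, $\cT^{1/2}(\bar\nu-\bar\mu)$ is the mean over $k$ of sums of the form in \eqref{eq:cum}, with $A_l=\eta\cT^{1/2}\sum_{i=l}^{n-1}c_{k,i}Q^{i-l}$. From $c_{k,i}\le3/n$ and \eqref{eq:b1},
\[
A_l^2\cT\preceq9G/n^2,\qquad\|A_l\|^2\le9\eta/n,\qquad\tr G\le2\tr(GW^{-2})\le2\cN(\lambda).
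\]
The $k$th sum thus has second moment $\lesssim\cN(\lambda)/m+a\kappa^2B_k$. We conclude by convexity of the squared norm and \eqref{eq:biasavg}. No independence between passes is used.
\end{proof}

\section{Estimating the Reuse Error}\label{sec:reuse}

Define
\[
\Delta_k=W^{-1}(P_k-Q^n)W^{-1},\qquad
F_k=\frac1s\sum_{j=1}^s\sum_{i=0}^{n-1}c_{k,i}\,\cT^{1/2}P_{k,j,i}W^{-1}.
\]
By \eqref{eq:rec} and \eqref{eq:weights},
\begin{equation}\label{eq:duhamel}
e_k=\sum_{h=1}^kQ^{n(h-1)}\big(N_{k-h}+W\Delta_{k-h}We_{k-h}\big),\qquad
\cT^{1/2}(\bar\omega-\bar\nu)=\frac1p\sum_{k=0}^{p-1}F_kWe_k .
\end{equation}
We expand $P_k-Q^n$ as a martingale, as is usual for random products \citep{huang}. For $b=s=1$, the general bounds for such products are of order $\eta\sqrt m$ even without the weights $W^{-1}$, which is too large. We use two additional facts. First, an input vector is damped as it goes through the product, so almost all martingale increments are small. Second, the quadratic variation is controlled by the energy dissipated in the pass, and this energy is controlled by $\Delta_k$ itself.

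\subsection{Damping of a Single Input}

For a random vector $Z$, write $\mom Z=(\E\|Z\|^{2q})^{1/q}$. Let $\theta=\min\{\epsilon,(1-\alpha)/2\}$ if $\alpha<1$, and $\theta=\epsilon$ if $\alpha=1$.

\begin{lem}\label{lem:damp}
For $q\ge1$, a fixed $x\in X$ and $0\le i<n$,
\[
a\|W^{-1}Q^ix\|^2\le a\,\mom{W^{-1}P_{k,j,i}^*x}\lesssim\big(bs(i+1)\big)^{-\theta}.
\]
\end{lem}

\begin{proof}
The first inequality is Jensen's. The factors of $P_{k,j,i}$ are self-adjoint, independent and identically distributed, so $P_{k,j,i}^*$ has the same law as $P_{k,j,i}$. It suffices to study $v_i=P_{k,j,i}x$. Writing $\cT_l=\cT_{k,j,l}$, we have
\[
v_i=Q^ix+\eta\sum_{l=1}^iQ^{i-l}(\cT-\cT_l)v_{l-1}.
\]
Let $\hat d_l=\eta\la v_{l-1},\cT_lv_{l-1}\ra$ and $d_l=\E_{l-1}\hat d_l=\eta\la v_{l-1},\cT v_{l-1}\ra$. As $(I-\eta\cT_l)^2\preceq I-\eta\cT_l$, we have $\hat d_l\le\|v_{l-1}\|^2-\|v_l\|^2$. By \eqref{eq:doob}, for every $t\ge0$,
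\begin{equation}\label{eq:diss}
\Big\|\sum_{l>t}(\hat d_l+d_l)\Big\|_{L^q}\le(1+q)\mom{v_t}\le(1+q)\kappa^2 .
\end{equation}

Let $A$ be a bounded function of $\cT$. By the Cauchy--Schwarz inequality,
\[
\|\eta AQ^{i-l}(\cT-\cT_l)v_{l-1}\|^2\le2\eta|AQ^{i-l}|_X^2(\hat d_l+d_l).
\]
Apply \eqref{eq:burk}, split the sum at $l=t$, and use \eqref{eq:diss}. Since $|AQ^l|_X$ is non-increasing in $l$ and $\eta\kappa^2\le1$, we obtain
\begin{equation}\label{eq:split}
\mom{Av_i}\lesssim|AQ^{i-t}|_X^2+\eta|A|_X^2\mom{v_t}\lesssim|A|_X^2,\qquad0\le t\le i .
\end{equation}

We now show that, with $\beta=(1-\alpha)/2$,
\begin{equation}\label{eq:decay}
\mom{v_t}\lesssim(\eta(t+1))^{-\beta}.
\end{equation}
For $\eta t<1$ this follows from $\|v_t\|\le\kappa$. Otherwise let $u=(\eta t)^{-1/2}$ and $A=u^{1/2}(\cT+u)^{-1/2}$. Then $I\preceq\cT/u+A^2$ and $|A|_X^2\le c_\alpha u^{1-\alpha}$. The norms $\|v_l\|$ are non-increasing, so
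\[
\|v_t\|^2\le\frac1t\sum_{l=0}^{t-1}\|v_l\|^2\le\frac1{\eta tu}\sum_{l=1}^td_l+\frac1t\sum_{l=0}^{t-1}\|Av_l\|^2 .
\]
By \eqref{eq:diss} and \eqref{eq:split}, $\mom{v_t}\lesssim u+u^{1-\alpha}$, which proves \eqref{eq:decay}. By Jensen's inequality, $|Q^t|_X^2$ obeys the same bound.

Finally, take $A=W^{-1}$ and $t=\lfloor i/2\rfloor$ in \eqref{eq:split}. Using \eqref{eq:b2}, \eqref{eq:decay} and $\eta\mom{v_t}\le1$,
\[
a\,\mom{W^{-1}v_i}\lesssim a(\eta(i+1))^{-\beta}+\cN_\infty(\lambda)/m .
\]
The second term is at most $c_\alpha m^{-\epsilon}$. If $\alpha<1$, the first is at most $(bs(i+1))^{-\beta}$. If $\alpha=1$, it equals $a\le1/(\lambda m)\le m^{-\epsilon}$. Since $bs(i+1)\le m$, the lemma follows.
\end{proof}

\subsection{Concentration of One Pass}

\begin{pro}\label{pro:pass}
Let $\delta=m^{-\theta^2/32}$. For every $r>0$ there is $m_0$, depending only on $r$ and the constants in the assumptions, with the following property. If $m\ge m_0$, then $\delta\le1/48$ and, for each $k$, with probability at least $1-m^{-r}$,
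\begin{equation}\label{eq:good}
\|\Delta_k\|\le12\delta,\qquad\|F_k\|\le9\sqrt{\lambda_1}.
\end{equation}
\end{pro}

\begin{proof}
Reveal the $m$ inputs one at a time, in increasing order of the step $l\in[n]$ at which pass $k$ uses them. Let $\E'$ be the expectation given the inputs revealed before the current one. To an input $x$ used by worker $j$ at step $l$, attach the vectors
\[
w=\sqrt a\,W^{-1}Q^{n-l}x,\qquad v=\sqrt a\,W^{-1}P_{k,j,l-1}^*x .
\]
Since $x$ is independent of $P_{k,j,l-1}$, Lemma \ref{lem:damp} gives
\begin{equation}\label{eq:wv}
\|w\|^2\lesssim(bs(n-l+1))^{-\theta},\qquad\mom v\lesssim(bsl)^{-\theta}.
\end{equation}
Unmarked sums below run over all $m$ inputs. From $P_{k,j,n}-Q^n=\eta\sum_lQ^{n-l}(\cT-\cT_{k,j,l})P_{k,j,l-1}$ and \eqref{eq:b1},
\begin{equation}\label{eq:mart}
\Delta_k=\sum\big(\E'[w\otimes v]-w\otimes v\big),\qquad\sum\E'[w\otimes w]\preceq GW^{-2}\preceq I .
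\end{equation}
For each worker, telescoping and $(I-P_{k,j,n})^*(I-P_{k,j,n})\succeq0$ give
\[
\eta\sum_{l=1}^nP_{k,j,l-1}^*\cT_{k,j,l}P_{k,j,l-1}\preceq I-P_{k,j,n}^*P_{k,j,n}\preceq2I-P_{k,j,n}-P_{k,j,n}^* .
\]
Averaging over $j$ and multiplying by $W^{-1}$ on both sides, we get the energy bound
\begin{equation}\label{eq:energy}
\sum v\otimes v\preceq2GW^{-2}-\Delta_k-\Delta_k^*\preceq2(1+\|\Delta_k\|)I .
\end{equation}

Call step $l$ \emph{outer} if $bs\min(l,n-l+1)\le m^{\theta/4}$, and \emph{inner} otherwise. Denote these two sets of steps by $J_{\rm out}$ and $J_{\rm in}$. For a set $J$ of steps, let $U_J$ be the sum of $\E'[v\otimes v]$ over the inputs used at those steps, that is,
\[
U_J=\frac\eta s\sum_j\sum_{l\in J}W^{-1}P_{k,j,l-1}^*\cT P_{k,j,l-1}W^{-1}.
\]
We will exclude three events. Each has probability at most $m^{-r}/3$ once we choose first $q$, and then $m_0$, large enough.

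\emph{Outer steps.} They use at most $2m^{\theta/4}$ inputs. At every step, one of $bsl$ and $bs(n-l+1)$ is at least $m/2$. By \eqref{eq:wv}, the $L^q$ norm of $\|w\|\|v\|$ is therefore $\lesssim m^{-\theta/2}$. Let $\Delta^{\rm out}$ be the contribution of the outer steps to $\Delta_k$ in \eqref{eq:mart}. By the triangle inequality, $\|\Delta^{\rm out}\|$ has $L^q$ norm $\lesssim m^{-\theta/4}\le\delta^8$. Likewise, $\|U_{J_{\rm out}}\|$ has $L^q$ norm $\lesssim m^{\theta/4}$, while $|J_{\rm out}|/n\le2m^{\theta/4-1}$ and $\theta<1$. By Markov's inequality, after excluding two events,
\begin{equation}\label{eq:outer}
\|\Delta^{\rm out}\|\le\delta,\qquad\frac{|J_{\rm out}|}n\|U_{J_{\rm out}}\|\le1 .
\end{equation}

\emph{Inner steps.} By \eqref{eq:wv}, the vectors $z=(w,v)\in H\oplus H$ satisfy $\mom z\lesssim m^{-\theta^2/4}=\delta^8$. Let
\[
V=\sum_{\rm inner}\E'[z\otimes z],\qquad D=\Big\|\sum_{\rm inner}z\otimes z-V\Big\| .
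\]
By Lemma \ref{lem:conc}, after excluding a third event, $D\le\delta(\|V\|+2)$. The off-diagonal block, with \eqref{eq:mart} and \eqref{eq:outer}, gives $\|\Delta_k\|\le D+\delta$. The second diagonal block, with \eqref{eq:energy}, gives
\[
\|U_{J_{\rm in}}\|\le2(1+\|\Delta_k\|)+D\le2+2\delta+3D .
\]
The norm of a positive block operator is at most the sum of the norms of its diagonal blocks. So $\|V\|\le1+\|U_{J_{\rm in}}\|$ by \eqref{eq:mart}, and
\[
D\le\delta(5+2\delta+3D).
\]
For $\delta\le1/48$, this yields $D\le11\delta$, and hence $\|\Delta_k\|\le12\delta$ and $\|U_{J_{\rm in}}\|\le3$.

\emph{The operator $F_k$.} Let $F^J$ be the part of $F_k$ with $i+1\in J$. For $f\in H$, the Cauchy--Schwarz inequality gives
\[
\|F^Jf\|^2\le\frac{9|J|}{n^2s}\sum_j\sum_{l\in J}\|\cT^{1/2}P_{k,j,l-1}W^{-1}f\|^2=9\lambda_1\frac{|J|}n\la f,U_Jf\ra .
\]
Adding the inner and outer parts, $\|F_k\|\le(\sqrt{27}+3)\sqrt{\lambda_1}\le9\sqrt{\lambda_1}$.
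\end{proof}

\subsection{Accumulation over the Passes}

Let $\Omega$ be the event that \eqref{eq:good} holds for all $0\le k<p$. It is determined by the inputs.

\begin{pro}\label{pro:reuse}
If $\delta\le1/48$, then $\E\big[\mathbf 1_\Omega\|\cS(\bar\omega-\bar\nu)\|_\rho^2\big]\lesssim\Psi$.
\end{pro}

\begin{proof}
By \eqref{eq:duhamel},
\[
We_k=\sum_{h=1}^kW^2(I-G)^{h-1}\big(W^{-1}N_{k-h}+\Delta_{k-h}We_{k-h}\big).
\]
In each coordinate of an orthonormal eigenbasis of $\cT$, this is a convolution with a kernel $(g+1/p)(1-g)^{h-1}$, $h\in[p]$, where $0\le g\le1$. The kernel is non-negative and has sum at most $2$. Applying Young's convolution inequality in each coordinate and summing, we get on $\Omega$
\[
\Big(\sum_{k<p}\|We_k\|^2\Big)^{1/2}\le2\Big(\sum_{k<p}\|W^{-1}N_k\|^2\Big)^{1/2}+\frac12\Big(\sum_{k<p}\|We_k\|^2\Big)^{1/2}.
\]
Thus $\sum_{k<p}\|We_k\|^2\le16\sum_{k<p}\|W^{-1}N_k\|^2$. By the second identity in \eqref{eq:duhamel}, on $\Omega$,
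\[
\|\cS(\bar\omega-\bar\nu)\|_\rho^2\le\frac{81\lambda_1}p\sum_{k<p}\|We_k\|^2\lesssim\frac{\lambda_1}p\sum_{k<p}\|W^{-1}N_k\|^2 .
\]
Take expectations, and use \eqref{eq:Nk} with $h=p$ and \eqref{eq:biasavg}.
\end{proof}

\section{Deriving Total Error Bounds}\label{sec:total}

We first dispose of $\Omega^c$ and of small $m$. A step of \eqref{eq:alg} increases the norm of the iterate by at most $\eta\kappa$ times the mean of $|y_l|$ over the mini-batch. By Assumption \ref{as:noise} and Minkowski's inequality, both $\hat\omega=\bar\omega$ and $\hat\omega=\omega_p$ satisfy $\E[\|\hat\omega\|^2|x_1,\dots,x_m]\le(\kappa M/\lambda)^2$. Since $1/\lambda\le mp$, it follows that
\begin{equation}\label{eq:crude}
\E\big[\|\cS\hat\omega-f_H\|_\rho^2\,\big|\,x_1,\dots,x_m\big]\lesssim\lambda^{-2}\le m^{2+2/\epsilon}.
\end{equation}
Take $r=3+3/\epsilon$ in Proposition \ref{pro:pass}. For $m\ge m_0$, the event $\Omega^c$ has probability at most $pm^{-r}$, so it contributes $\lesssim1/m\le\Psi$ to the expected excess risk. For $m$ below any fixed threshold, \eqref{eq:crude} and $\Psi\ge1/m$ already prove both theorems. We may therefore take $m$ large and work on $\Omega$.

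\subsection{Tail Average}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Multiply \eqref{eq:dec} by $\mathbf 1_\Omega$ and take expectations. The three terms are $\lesssim\Psi$ by Propositions \ref{pro:bias}, \ref{pro:var} and \ref{pro:reuse}, respectively.
\end{proof}

\subsection{Last Iterate}

\begin{proof}[Proof of Theorem \ref{thm:last}]
Now $\lambda_1\ge1$, so $a\kappa^2=\kappa^2/(\lambda_1m)\lesssim\cN_\infty(\lambda_1)/m\le\cN_\infty(\lambda_h)/m$. Since $\lambda_h=\lambda p/h$ and $\gamma\le\alpha\le1$,
\[
\cN(\lambda_h)\le c_\gamma(h/p)^\gamma\lambda^{-\gamma},\qquad\cN_\infty(\lambda_h)\le(h/p)^\gamma\cN_\infty(\lambda).
\]
By monotonicity, $B_k\le\frac1{k+1}\sum_{k'<p}B_{k'}$. Inserting these bounds in \eqref{eq:Nk} and using \eqref{eq:biasavg},
\begin{equation}\label{eq:Nkh}
\lambda_1\E\|W_h^{-1}N_k\|^2\lesssim\Big(\frac hp\Big)^\gamma\frac p{k+1}\,\Psi .
\end{equation}
Since $W\preceq W_h$ and these operators commute, \eqref{eq:duhamel} and \eqref{eq:b2} give on $\Omega$
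\begin{equation}\label{eq:point}
\|We_k\|\le\sum_{h=1}^k\frac2h\big(\|W_h^{-1}N_{k-h}\|+12\delta\|We_{k-h}\|\big).
\end{equation}
Splitting the sums at $h=k/2$, we have for $k\in[p]$
\[
\sum_{h=1}^k\frac{(h/p)^{\gamma/2}}{h\sqrt{k-h+1}}\lesssim\frac1{\sqrt k},\qquad
\sum_{h=1}^{k-1}\frac1{h\sqrt{k-h}}\lesssim\frac{1+\log p}{\sqrt k}.
\]
Define the finite number
\[
\Gamma=\max_{k\in[p]}\Big(\frac{k\lambda_1}p\,\E\big[\mathbf 1_\Omega\|We_k\|^2\big]\Big)^{1/2}.
\]
Apply Minkowski's inequality to \eqref{eq:point}, and use \eqref{eq:Nkh} and $e_0=0$. This gives
\[
\Gamma\lesssim\sqrt\Psi+\delta(1+\log p)\,\Gamma .
\]
As $p\le m^{1/\epsilon}$, the factor $\delta(1+\log p)$ tends to zero with $m$. Hence $\Gamma^2\lesssim\Psi$ for large $m$.

Finally, \eqref{eq:b1} gives $\cT\preceq(\kappa^2+\lambda_1)G\preceq2\kappa^2\lambda_1W^2$. Since $\cS\omega_p-f_H=r_\tau+\cS e_p$, Proposition \ref{pro:bias} yields
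\[
\E\big[\mathbf 1_\Omega\|\cS\omega_p-f_H\|_\rho^2\big]\le2\|r_\tau\|_\rho^2+4\kappa^2\Gamma^2\lesssim\Psi .\qedhere
\]
\end{proof}

\end{document}
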